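# The generalized Fischer-Burmeister neural network as p → 1: an entropy limit and a dichotomy for the settling time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural network of Chen, Ko and Pan for complementarity problems is built on the function $\phi_p(a,b)=\|(a,b)\|_p-(a+b)$ with $p>1$. At $p=1$ this is no longer an NCP-function, and we ask what becomes of the network. We treat feasible linear problems with a sufficient matrix, and nonlinear problems given by a Lipschitz uniform $P$-function with a locally Lipschitz Jacobian. On the time scale $(p-1)^{-2}$, the trajectories converge to those of a projected gradient system whose energy is a sum of squared entropies. This limit network converges to a solution from every feasible state. All of its trajectories arrive in finite time if and only if the problem has a strictly complementary solution. In that case the original network attains accuracy $\varepsilon$ at time $(T+o(1))(p-1)^{-2}+O(\ln(1/\varepsilon))$ as $p\to1$ and $\varepsilon\to0$, where $T$ is the arrival time of the limit network. Otherwise, the time is of exact order $(p-1)^{-2}\ln(1/\varepsilon)$ on a nonempty relatively open set of feasible initial states. For both classes of problems, the network converges from any given bounded set once $p$ is close enough to 1, even if the level sets of its energy are unbounded.

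**Key words.** Complementarity problem, neural network, generalized Fischer-Burmeister function, entropy, finite-time convergence.

## 1 Introduction

Optimality conditions and many equilibrium models take the form of a nonlinear complementarity problem (NCP). For a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, this problem reads

$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

We write $\mathcal F=\{x\mid x\ge0,\ F(x)\ge0\}$ for its feasible set and $\mathcal S$ for its solution set. An NCP-function is a function of $(a,b)$ that vanishes exactly when $a,b\ge0$ and $ab=0$. For $p>1$, the generalized Fischer-Burmeister (FB) function is an NCP-function. This function and its merit function are

$$\phi_p(a,b)=\|(a,b)\|_p-(a+b),\qquad \Psi_p(x)=\frac12\sum_{i=1}^n\phi_p(x_i,F_i(x))^2. \tag{2}$$

Neural networks that minimize a merit function for (1) were developed in [14, 15]. Chen, Ko and Pan [5] proposed the family

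$$\frac{dx_p(t)}{dt}=-\rho\nabla\Psi_p(x_p(t)),\qquad x_p(0)=x_0. \tag{3}$$

The factor $\rho>0$ only fixes the unit of time, so we take $\rho=1$. From the constant in an error bound, they argue that a larger $p$ gives faster convergence, and $p=1.1$ is the slowest choice in their simulations started near a solution. They also recall that, for descent methods, a smaller $p$ often improves global convergence. The effect of an exponent has since been examined for other families of NCP-functions [2, 3].

Both observations concern the end $p=1$ of the family, where the model breaks down: $\Psi_1$ vanishes on all of $\mathcal F$. We therefore ask: *what does the network (3) turn into as $p\downarrow1$, and exactly how slow does it become?* To our knowledge, this limit has not been studied.

We answer the question under either of the following assumptions.

- **(A1)** $F(x)=Mx+q$, the matrix $M$ is sufficient, and $\mathcal F\neq\emptyset$.
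- **(A2)** $F$ is a Lipschitz continuous uniform $P$-function, and $\nabla F$ is locally Lipschitz continuous.

Assumption (A1) covers all solvable linear and convex quadratic programs. It allows $\mathcal S$ and the level sets of $\Psi_p$ to be unbounded. Assumption (A2) is the setting of the error bound in [5], with slightly more smoothness.

The answer involves the entropy function and the energy

$$H(a,b)=a\ln\frac{a+b}{a}+b\ln\frac{a+b}{b},\qquad G(x)=\frac12\sum_{i=1}^nH(x_i,F_i(x))^2, \tag{4}$$

where $H(a,b)$ is set to zero unless $a,b>0$. Let $\mathcal N(x)$ be the normal cone of $\mathcal F$ at $x$. We call

$$\frac{d\xi(\tau)}{d\tau}\in-\nabla G(\xi(\tau))-\mathcal N(\xi(\tau)),\qquad \xi(\tau)\in\mathcal F, \tag{5}$$

the *entropy network*. Its trajectories are locally absolutely continuous curves in $\mathcal F$ that satisfy (5) almost everywhere. It is a projected dynamical system of the kind introduced in [9].

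**Definition 1.1** *The problem (1) is nondegenerate if it has a strictly complementary solution, that is, a solution with $x+F(x)>0$. Otherwise it is degenerate. If $x_p(t)$ converges to $x_p^*$, its settling time is*
$$t_p(\varepsilon)=\inf\{t\ge0\mid \|x_p(s)-x_p^*\|\le\varepsilon\ \text{ for all } s\ge t\}.$$

Under (A1) or (A2), we prove the following.

1. For every $x_0$, the curves $x_p(\tau/(p-1)^2)$, $\tau>0$, converge to a trajectory of (5), and this trajectory tends to a solution. The network (3) converges from any given bounded set when $p$ is close enough to 1 (Theorems 3.1 and 4.1).

2. For a nondegenerate problem, the limit trajectory reaches $\mathcal S$ at a finite time $T=T(x_0)$. As $p\downarrow1$ and $\varepsilon\downarrow0$,
$$t_p(\varepsilon)=\frac{T+o(1)}{(p-1)^2}+O\Big(\ln\frac1\varepsilon\Big).$$
Thus a small $p$ causes a delay, but the final exponential rate stays bounded away from zero (Theorem 4.2).

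3. For a degenerate problem, there is a nonempty relatively open subset of $\mathcal F$ from which (5) does not reach $\mathcal S$ in finite time. On this set $t_p(\varepsilon)$ is of exact order $(p-1)^{-2}\ln(1/\varepsilon)$ (Theorem 4.3).

Finite-time dynamical models for related problems have been built by design; see [20, 22, 23]. Here finite-time convergence arises in the limit of networks none of which has it. A projected system also appears as a limit of a different family of networks in [18]. The role of strict complementarity resembles its role in interior-point methods [17].

In what follows, $\|\cdot\|$ is the Euclidean norm, $\nabla F$ is the transposed Jacobian, $a^\pm=\max\{\pm a,0\}$, and $D(x)=\operatorname{dist}(x,\mathcal S)$. We put $\delta=p-1\in(0,1]$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $\delta$ or $\varepsilon$.

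## 2 Preliminaries

This section collects the facts we need about the two classes of problems. It then gives estimates for $\phi_p$ that are uniform as $p\downarrow1$.

**Definition 2.1**

(a) *A matrix $M$ is column sufficient if $d_i(Md)_i\le0$ for all $i$ implies $d_i(Md)_i=0$ for all $i$. It is row sufficient if $M^T$ is column sufficient, and sufficient if it is both.*

(b) *$F$ is a uniform $P$-function if, for some $\kappa>0$, we have $\max_i(x_i-y_i)(F_i(x)-F_i(y))\ge\kappa\|x-y\|^2$ for all $x,y$.*

Positive semidefinite matrices, symmetric or not, and $P$-matrices are sufficient. Under (A1), the set $\mathcal S$ is nonempty and convex [6]. Under (A2), it consists of one point $x^*$, and

$$\|x-x^*\|\le C\|\min\{x,F(x)\}\|\qquad\text{for all }x; \tag{6}$$

see [10] or the proof of [5, Proposition 3.3]. We also use Hoffman's bound [12]: the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. Some of our results need only the following weakening of (A1).

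- **(A0)** $F(x)=Mx+q$ with an arbitrary matrix $M$, and $\mathcal F\ne\emptyset$.

**Lemma 2.1** *Under (A2), we have $\|(u,v)\|\le C\|u+\nabla F(x)v\|$ for all $x$ and all $u,v$ with $u_iv_i\ge0$ for every $i$.*

**Proof.** The Jacobians of $F$ lie in a compact set of matrices $J$ satisfying $\max_i d_i(Jd)_i\ge\kappa\|d\|^2$ for all $d$. These are $P$-matrices, and so are their transposes. If $u+J^Tv=0$, then $v_i(J^Tv)_i\le0$ for all $i$, whence $v=u=0$. Compactness and homogeneity give the bound. □

For $x\in\mathcal F$, the normal cone is
$$\mathcal N(x)=\{-\lambda-\nabla F(x)\mu\mid \lambda,\mu\ge0,\ \langle\lambda,x\rangle=\langle\mu,F(x)\rangle=0\}.$$
The constraints are linear under (A0). Under (A2) they satisfy the Mangasarian-Fromovitz condition, by Lemma 2.1. In both cases $\mathcal N$ has a closed graph, and the KKT conditions hold at local minimizers of smooth functions over $\mathcal F$.

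The function $h_\delta=-\phi_{1+\delta}/\delta$ has the sign of $\min\{a,b\}$. We split its square as
$$f_\delta=\tfrac12h_\delta^2=\eta_\delta+\chi_\delta,\qquad \eta_\delta=\tfrac12(h_\delta^+)^2,\qquad \chi_\delta=\tfrac12(h_\delta^-)^2,$$
and we put $h_0=H$ and $\eta_0=\frac12H^2$. For $0<s<1$, let
$$\Lambda_\delta(s)=\int_s^1r^{\delta-1}dr,\qquad \omega_\delta(s)=\frac{s^\delta}{\Lambda_\delta(s)}.$$
For $\delta>0$ we have $\Lambda_\delta(s)=(1-s^\delta)/\delta\le1/\delta$. The function $\Lambda_\delta$ decreases, $\omega_\delta$ increases, and

$$1-s\le\Lambda_\delta(s)\le\ln\frac1s,\qquad \omega_\delta(s)\le\frac1{\ln(1/s)},\qquad \frac1{\Lambda_\delta(s)}=\delta+\omega_\delta(s). \tag{7}$$

**Lemma 2.2** *The following hold for $0<\delta\le1$. The statements about $\eta_\delta$ also hold for $\delta=0$.*

(a) *$\eta_\delta$ and $\chi_\delta$ are continuously differentiable and positively homogeneous of degree two. The gradient $\nabla\eta_\delta$ is positive in the open positive quadrant and zero elsewhere. The gradient $\nabla\chi_\delta$ is nonpositive and vanishes on $\mathbb R^2_+$. Moreover, $\|\nabla\eta_\delta(a,b)\|\le C\|(a,b)\|$, and $\nabla\eta_\delta\to\nabla\eta_0$ uniformly on bounded sets as $\delta\downarrow0$.*

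(b) *On $\mathbb R^2_+$, we have $\frac1{32}\min\{a,b\}^2\le\eta_\delta\le2ab$. Off $\mathbb R^2_+$, we have $\min\{a,b\}^2\le2\delta^2\chi_\delta$ and $2\chi_\delta\le\delta^2\|\nabla\chi_\delta\|^2$.*

(c) *$\chi_\delta$ and $\eta_\delta+6\|\cdot\|^2$ are convex.*

(d) *If $a>0$ and $|b|\le sa$ with $0<s<1$, then*
$$|h_\delta(a,b)|\ge|b|\Lambda_\delta(s),\qquad a|\partial_af_\delta(a,b)|\le2\omega_\delta(s)f_\delta(a,b).$$

**Proof.** Write $R=\|(a,b)\|_p$. In the open quadrant, for $0\le\delta\le1$,
$$\nabla h_\delta=(\Lambda_\delta(a/R),\Lambda_\delta(b/R)),\qquad h_\delta=a\,\partial_ah_\delta+b\,\partial_bh_\delta .$$
By symmetry and homogeneity, it suffices there to consider $a\ge b>0$ with $R=1$. Then $a\ge\frac12$ and $a\,\partial_ah_\delta\le a\ln(1/a)\le1-a\le b$. With $\Lambda=\Lambda_\delta(b)$, this gives

$$0<\partial_ah_\delta\le1,\qquad b\Lambda\le h_\delta\le b(\Lambda+1)\le1. \tag{8}$$

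(a) By (7) and (8), $\|\nabla\eta_\delta\|\le b(1+\ln(1/b))^2$. This bound is independent of $\delta$ and tends to zero with $b$. Also, $\nabla\eta_\delta\to\nabla\eta_0$ uniformly on compact subsets of the open quadrant. The claims about $\eta_\delta$ follow. Those about $\chi_\delta$ hold because $\phi_p$ is continuously differentiable off the origin, with partial derivatives in $[-2,0]$.

(b) In (8) we have $b\le2^{-1/2}$, so $\Lambda\ge1-b>\frac14$. Next, $h_\delta\le H\le2\sqrt{ab}$ on the quadrant, by (7) and the inequality $\ln(1+t)\le\sqrt t$. If $b=\min\{a,b\}<0$, then $\phi_p\ge|b|$ and $|\partial_b\phi_p|\ge1$.

(c) The function $\chi_\delta$ is convex because $\phi_p$ is. At a normalized point of the open quadrant, $\nabla^2h_\delta=-(ab)^{\delta-1}ww^T$ with $w=(b,-a)^T$. By (8), $h_\delta(ab)^{\delta-1}\le2(\Lambda+1)$. Hence, for $y\in\mathbb R^2$,
$$y^T\nabla^2\eta_\delta\,y\ge\tfrac12\Lambda^2y_2^2-y_1^2-4(\Lambda+1)(b^2y_1^2+y_2^2)\ge-5y_1^2-12y_2^2 .$$
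Since $\eta_\delta$ is $C^1$ and vanishes off the open quadrant, $\eta_\delta+6\|\cdot\|^2$ is convex on every line.

(d) For $b>0$ we have $h_\delta\ge b\Lambda_\delta(b/R)\ge b\Lambda_\delta(s)$. For $b\le0$ we have $|h_\delta|\ge|b|/\delta\ge|b|\Lambda_\delta(s)$. Finally,
$$0\le a\,\partial_ah_\delta\le a\ln(R/a)\le a|b/a|^p\le|b|s^\delta\le\omega_\delta(s)|h_\delta| .$$
Multiplying by $|h_\delta|$ finishes the proof. □

## 3 The limiting neural network model

We now derive (5) from (3). Let $G_\delta(x)$, $X_\delta(x)$ and $E_\delta(x)$ be the sums over $i$ of $\eta_\delta$, $\chi_\delta$ and $f_\delta$, evaluated at $(x_i,F_i(x))$. Then
$$E_\delta=G_\delta+X_\delta=\Psi_p/\delta^2,$$
and the rescaled trajectory $\xi_\delta(\tau)=x_p(\tau/\delta^2)$ satisfies $\dot\xi_\delta=-\nabla E_\delta(\xi_\delta)$. The term $G_\delta$ tends to $G$, while $X_\delta$ is an increasingly stiff penalty for infeasibility. The passage to the limit follows the usual pattern for variational convergence of gradient flows [4].

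**Proposition 3.1** *Assume (A0) or (A2), and let $B$ be a closed ball.*

(a) *For $x,z\in B$ and $W\in\{G,X_\delta,E_\delta\}$,*
$$W(z)\ge W(x)+\langle\nabla W(x),z-x\rangle-C(1+\|\nabla W(x)\|)\|z-x\|^2. \tag{9}$$
*Under (A0), the factor $1+\|\nabla W(x)\|$ can be dropped.*

(b) *For $x,z\in B\cap\mathcal F$ and $\zeta\in\mathcal N(x)$, we have $\langle\zeta,z-x\rangle\le C\|\zeta\|\|z-x\|^2$.*

(c) *There is $K>0$, independent of $\delta$, such that $\|\nabla E_\delta(x)\|\ge c\,\delta^{-1}\sqrt{E_\delta(x)}$ whenever $x\in B$ and $E_\delta(x)\ge K$.*

**Proof.** (a) The chain rule gives $\nabla W(x)=u+\nabla F(x)v$, where $u_iv_i\ge0$ by Lemma 2.2(a). By Lemma 2.2(c),
$$W(z)\ge W(x)+\langle u,z-x\rangle+\langle v,F(z)-F(x)\rangle-C\|z-x\|^2 .$$
Linearizing $F$ costs nothing under (A0). Under (A2) it costs at most $C\|v\|\|z-x\|^2$, and Lemma 2.1 bounds $\|v\|$.

(b) Write $\zeta=-\lambda-\nabla F(x)\mu$, and linearize $F$ in the same way in the inequality $\langle\lambda,z-x\rangle+\langle\mu,F(z)-F(x)\rangle\ge0$.

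(c) Under (A2), Lemmas 2.1 and 2.2(b) give

$$\delta^2\|\nabla E_\delta\|^2\ge cX_\delta\qquad\text{on }\mathbb R^n. \tag{10}$$

This suffices, since $G_\delta\le C$ on $B$. Under (A0), let $z$ be the projection of $x$ onto $\mathcal F$. Hoffman's bound and Lemma 2.2(b) give $\|x-z\|\le C\delta\sqrt{E_\delta(x)}$ and $E_\delta(z)\le C$. By (a),
$$E_\delta(x)\le C+C\delta\|\nabla E_\delta(x)\|\sqrt{E_\delta(x)},$$
and we take $K=2C$. □

Every local solution of (3) satisfies $\frac d{dt}\Psi_p(x_p)=-\|\dot x_p\|^2$. Hence

$$\|x_p(t')-x_p(t)\|^2\le(t'-t)\Psi_p(x_p(t))\qquad(t'\ge t), \tag{11}$$

and the solution extends to $[0,\infty)$. The gradients $\nabla\Psi_p$ are bounded on each ball, uniformly in $p$. Multiplying (9) by $\delta^2$ therefore gives, on each ball,

$$\Psi_p(z)\ge\Psi_p(x)+\langle\nabla\Psi_p(x),z-x\rangle-C\|z-x\|^2. \tag{12}$$

By (12) and Gronwall's inequality, the trajectory is unique for $t\ge0$.

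In the rest of this section, $p\downarrow1$ along an arbitrary sequence, and the initial states may vary with $p$. We first show that, on the original time scale, the limit dynamics leads to a feasible point.

**Proposition 3.2** *Assume (A0) or (A2), and let $x_p(0)\to x_0$. Then $x_p$ converges, uniformly on bounded intervals, to a curve $x_1$ that depends only on $x_0$. The limit $\pi(x_0)=\lim_{t\to\infty}x_1(t)$ exists and is feasible. If $x_0\in\mathcal F$, then $\pi(x_0)=x_0$.*

**Proof.** By (11), the trajectories stay in a common ball $B$ on each bounded interval. There (12) gives
$$\frac12\frac d{dt}\|x_p-x_{p'}\|^2\le2\sup_B|\Psi_p-\Psi_{p'}|+2C\|x_p-x_{p'}\|^2 .$$
The functions $\Psi_p$ converge uniformly on $B$ to $\Psi_1(x)=2\sum_i(x_i^-+F_i(x)^-)^2$. So the trajectories form a Cauchy sequence, and the limit depends only on $x_0$. Inequality (11) persists for $p=1$, which proves the last assertion.

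Under (A0), the constant in (12) is $O(\delta^2)$. Integrating and passing to the limit, we obtain for every $z\in\mathcal F$
$$\tfrac12\|x_1(t')-z\|^2+\int_t^{t'}\Psi_1(x_1(s))\,ds\le\tfrac12\|x_1(t)-z\|^2 .$$
Thus $x_1$ is bounded and has a feasible accumulation point. Taking that point as $z$ shows that $x_1$ converges to it.

Under (A2), inequality (10) gives $\frac d{dt}\Psi_p\le-c(\Psi_p-\delta^2G_\delta)$ along $x_p$. Hence $\Psi_1(x_1(t))\le e^{-ct}\Psi_1(x_0)$. Applying (11) on consecutive unit intervals shows that $x_1$ converges, and its limit is feasible. □

**Theorem 3.1** *Assume (A0) or (A2).*

(a) *The entropy network has exactly one trajectory on $[0,\infty)$ from each feasible state. Along it, $\frac d{d\tau}G(\xi)=-\|\dot\xi\|^2$ almost everywhere.*

(b) *If $x_p(0)\to x_0$, then $\xi_\delta$ converges, uniformly on compact subsets of $(0,\infty)$, to the trajectory $\xi$ of (5) with $\xi(0)=\pi(x_0)$. Moreover, there are $K>0$ and $\tau_\delta\to0$ with $E_\delta(\xi_\delta(\tau_\delta))\le K$.*

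**Proof.** *Uniqueness and the energy identity.* For two trajectories $\xi$ and $\tilde\xi$ on a bounded interval, Proposition 3.1(a) and (b) give
$$\frac d{d\tau}\|\xi-\tilde\xi\|^2\le C(1+\|\dot\xi\|+\|\dot{\tilde\xi}\|)\|\xi-\tilde\xi\|^2 .$$
The coefficient is integrable, so trajectories are unique. If $\xi$ is differentiable at $\tau>0$, then every constraint active at $\xi(\tau)$ has zero derivative along $\xi$ at that time. Hence $\dot\xi\perp\mathcal N(\xi)$, which gives the energy identity. Existence follows from (b), which we now prove.

*The initial layer.* By Proposition 3.2 and a diagonal argument, there are times $t_\delta$ with $\delta^2t_\delta\to0$ and $x_p(t_\delta)\to\pi(x_0)$. In particular, $\Psi_p(x_p(t_\delta))\to0$.

Apply Proposition 3.1(c) to the unit ball $B$ about $\pi(x_0)$. From $\tau=\delta^2t_\delta$ on, as long as $\xi_\delta\in B$ and $E_\delta(\xi_\delta)\ge K$, we have
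$$\frac d{d\tau}\sqrt{E_\delta(\xi_\delta)}\le-\frac c\delta\|\dot\xi_\delta\|,\qquad\|\dot\xi_\delta\|\ge c .$$
Both the length and the duration of this arc are thus at most $C\sqrt{\Psi_p(x_p(t_\delta))}$, which tends to zero. So there are times $\tau_\delta\to0$ with $\xi_\delta(\tau_\delta)\to\pi(x_0)$ and $E_\delta(\xi_\delta(\tau_\delta))\le K$.

*The limit.* Put $y_\delta(\tau)=\xi_\delta(\tau_\delta+\tau)$. Then $\int_0^\infty\|\dot y_\delta\|^2\le K$. Along a subsequence, $y_\delta$ converges locally uniformly to a curve $\xi$, and $\dot y_\delta\to\dot\xi$ weakly in $L^2$. Since $X_\delta(y_\delta)\le K$, Lemma 2.2(b) shows that $\xi$ is feasible.

Fix a bounded time interval, and a ball $B'$ whose interior contains $\xi$ on that interval. By Lemma 2.2(a),
$$\zeta_\delta:=\nabla X_\delta(y_\delta)=-\dot y_\delta-\nabla G_\delta(y_\delta)$$
converges weakly to $\zeta:=-\dot\xi-\nabla G(\xi)$. We may assume that $\|\zeta_\delta\|$ converges weakly to some $b\in L^2$. For $z\in\mathcal F\cap B'$ we have $X_\delta(z)=0$, so (9) gives
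$$\langle\zeta_\delta,z-y_\delta\rangle\le C(1+\|\zeta_\delta\|)\|z-y_\delta\|^2 .$$
Pass to the limit for $z$ in a countable dense set. For almost every $\tau$, we obtain
$$\langle\zeta(\tau),z-\xi(\tau)\rangle\le C(1+b(\tau))\|z-\xi(\tau)\|^2\qquad\text{for all }z\in\mathcal F\cap B'.$$
The right side minus the left side has a local minimum over $\mathcal F$ at $z=\xi(\tau)$. The KKT conditions give $\zeta(\tau)\in\mathcal N(\xi(\tau))$, so $\xi$ solves (5). By uniqueness, the whole sequence converges. Since $\tau_\delta\to0$, part (b) follows. □

## 4 Convergence and settling time of the trajectory

We first study the long-time behavior of (5) and then transfer it to (3). By Lemma 2.2(a), every element of $\nabla G(x)+\mathcal N(x)$ has the form $u+\nabla F(x)v$, where

$$\begin{cases}u_i>0,\ v_i>0&\text{if }x_iF_i(x)>0,\\ u_i\le0,\ v_i\le0,\ u_ix_i=v_iF_i(x)=0&\text{otherwise.}\end{cases} \tag{13}$$

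The function $m(x)=\operatorname{dist}(0,\nabla G(x)+\mathcal N(x))$ is lower semicontinuous on $\mathcal F$. Its zeros are the equilibrium points of (5).

The next result holds for every matrix, although $G$ may have unbounded level sets on $\mathcal F$. Its second step adapts the length estimate of Kurdyka [13] and D'Acunto and Kurdyka [7].

**Proposition 4.1** *Under (A0), every trajectory of (5) has finite length and converges to an equilibrium point.*

**Proof.** *Step 1: reaching distance $R$ requires length of order $R^2$.* There is a polytope $P\subset\mathcal F$ such that each $x\in\mathcal F$ can be written as $x=w+d$ with $w\in P$, $d\ge0$ and $Md\ge0$. Let $g=u+M^Tv$ be as in (13). If $u_i<0$, then $x_i=0$ and so $d_i=0$. If $v_i<0$, then $F_i(x)=0$ and so $(Md)_i=0$. Therefore $\langle g,d\rangle\ge0$ and $\langle g,x\rangle\ge-C\|g\|$. Taking $g=-\dot\xi$ gives

$$\frac d{d\tau}\|\xi\|^2\le C\|\dot\xi\|. \tag{14}$$

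*Step 2: an arc of a trajectory in $B_R=\{\|x\|\le R\}$ has length at most $CR$, with $C$ independent of $R$.* The functions $G$ and $m$ are definable in the real exponential field, which is o-minimal [21]. For $r\in G(\mathcal F\cap B_R)$, let $\Gamma_R(r)$ minimize $m$ over the compact set $\{x\in\mathcal F\cap B_R\mid G(x)=r\}$.

By definable choice, we can take $(R,r)\mapsto\Gamma_R(r)$ to be definable. By $C^1$ cell decomposition, there is then $k$, independent of $R$, with the following property: the domain of $\Gamma_R$ is a union of at most $k$ points and open intervals, and on each interval $\Gamma_R$ is $C^1$ with monotone coordinates. For both facts, see [8, Chapters 6 and 7]. Consequently, $\int\|\Gamma_R'\|\,dr\le2nkR$.

On these intervals $\Gamma_R'\perp\mathcal N(\Gamma_R)$. Differentiating $G(\Gamma_R(r))=r$ therefore gives $1\le m(\Gamma_R(r))\|\Gamma_R'(r)\|$. Let $r(\tau)=G(\xi(\tau))$. For almost every $\tau$ with $r(\tau)$ in one of the intervals, we have $m(\Gamma_R(r))\le m(\xi)\le\|\dot\xi\|$, and so
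$$\|\dot\xi\|\le\|\Gamma_R'(r)\|\,\|\dot\xi\|^2=-\|\Gamma_R'(r)\|\,\dot r .$$
While $r(\tau)$ stays at one of the finitely many remaining values, $\xi$ does not move. Since $r(\tau)$ is monotone, integration proves the claim.

*Step 3.* Let $R=\max_{[0,\tau]}\|\xi\|$. By (14) and Step 2, $R^2\le\|\xi(0)\|^2+CR$, with $C$ independent of $\tau$. So $\xi$ is bounded, and by Step 2 it has finite length. Finally, $\int_0^\infty m(\xi)^2\,d\tau<\infty$, so $m$ vanishes at the limit. □

To pass from (5) to (3) on an infinite time interval, we need local estimates that are uniform in $\delta$. Under (A1), the first inequality below is a form of Robinson's local error bound [19].

**Proposition 4.2** *Assume (A1) or (A2). Each $\bar x\in\mathcal S$ is the center of a ball $U$ on which, for all $\delta\in(0,1]$,*
$$cD(x)^2\le E_\delta(x)\le CD(x)\|\nabla E_\delta(x)\|. \tag{15}$$

**Proof.** Call a solution $z$ *$s$-adapted to $x$* if, for every $i$,
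$$z_i>0\ \Rightarrow\ z_i\le2x_i,\ \ |F_i(x)|\le sx_i,$$
$$F_i(z)>0\ \Rightarrow\ F_i(z)\le2F_i(x),\ \ |x_i|\le sF_i(x).$$
Let $(u_i,v_i)=\nabla f_\delta(x_i,F_i(x))$. Euler's identity gives $\langle u,x\rangle+\langle v,F(x)\rangle=2E_\delta(x)$. For an $s$-adapted $z$, Lemma 2.2(d) therefore yields

$$\big|2E_\delta(x)-\langle u,x-z\rangle-\langle v,F(x)-F(z)\rangle\big|\le4\omega_\delta(s)\sum_{i:\,z_i+F_i(z)>0}f_\delta(x_i,F_i(x)). \tag{16}$$

Put $r(x)=\|\min\{x,F(x)\}\|$. We claim that each $x$ near $\bar x$ has an $e^{-4}$-adapted solution $z$ with $\|x-z\|\le Cr(x)$. Under (A2), take $z=\bar x$ and use (6).

Under (A1), suppose that the claim fails. Then there are $x^k\to\bar x$ for which it fails with $C=k$. Here $r_k=r(x^k)>0$, since a solution is adapted to itself. Pass to a subsequence along which each of the $2n$ ratios $x_i^k/r_k$ and $F_i(x^k)/r_k$ is either bounded or tends to $+\infty$. For each $i$, at least one of the two is bounded.

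The functions $x_i$ and $F_i$ with bounded ratios vanish at $\bar x$. Let $z^k$ be the projection of $x^k$ onto the affine space on which they all vanish. Then $\|x^k-z^k\|=O(r_k)$. For each of the other functions, the quotient of its values at $z^k$ and $x^k$ tends to 1. So $z^k$ is an $e^{-4}$-adapted solution for large $k$. This contradiction proves the claim.

The claim and Lemma 2.2(b) give $D^2\le Cr^2\le CE_\delta$. Since $4\omega_\delta(e^{-4})\le1$, inequality (16) gives
$$E_\delta(x)\le\langle u,x-z\rangle+\langle v,F(x)-F(z)\rangle\le C\|\nabla E_\delta(x)\|\|x-z\| .$$
The last step uses the affinity of $F$ under (A1), and Lemma 2.1 under (A2). Finally, $\|x-z\|\le Cr(x)\le CD(x)$, because $r$ is Lipschitz continuous. □

By (15), $\|\nabla E_\delta\|\ge c\sqrt{E_\delta}$ on $U$. So there is $C_0$ such that $\sigma(\tau):=C_0\sqrt{E_\delta(\xi_\delta(\tau))}$ satisfies $\dot\sigma\le-\|\dot\xi_\delta\|$ and $\dot\sigma\le-c\sigma$ in $U\setminus\mathcal S$.

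We say that $\xi_\delta$ is *captured at time $\tau_0$* if $\|\xi_\delta(\tau_0)-\bar x\|+\sigma(\tau_0)$ is less than the radius of $U$. A captured trajectory stays in $U$ and converges to some $x_p^*\in\mathcal S$. Its length after time $\tau$ is at most $\sigma(\tau)$, and

$$D(\xi_\delta(\tau))\le\|\xi_\delta(\tau)-x_p^*\|\le\sigma(\tau)\le\sigma(\tau_0)e^{-c(\tau-\tau_0)}\qquad(\tau\ge\tau_0). \tag{17}$$

We may shrink $U$ without changing the constants, and we take its radius to be less than $1/e$.

**Theorem 4.1** *Assume (A1) or (A2).*

(a) *Every trajectory of the entropy network converges to a solution.*

(b) *For each bounded set $B\subset\mathbb R^n$ there is $p_B>1$ such that, for $1<p<p_B$, every trajectory of (3) starting in $B$ converges exponentially to a solution.*

(c) *For a fixed $x_0$, the convergence $\xi_\delta\to\xi$ is uniform on $[\tau,\infty)$ for every $\tau>0$. Moreover, $t_p(\varepsilon)\le C\delta^{-2}\ln(1/\varepsilon)$ for small $\delta$ and all $\varepsilon\le\frac12$.*

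**Proof.** (a) At an equilibrium point, $u+\nabla F(x)v=0$ with $u,v$ as in (13). The Jacobian is row sufficient, so $u_iv_i=0$ for all $i$. By (13), $x$ is a solution. Under (A1), Proposition 4.1 now applies.

Under (A2), inequality (6) and Lemma 2.2(b) give $\|x-x^*\|^2\le CG(x)$ on $\mathcal F$. So $\xi$ is bounded. Since $\int_0^\infty m(\xi)^2d\tau<\infty$, some accumulation point is an equilibrium point, and hence equals $x^*$. Then $G(\xi)\downarrow0$ and $\xi\to x^*$.

(b), (c) Let $p\downarrow1$ and $x_p(0)\to x_0$. Let $\xi$ be the limit trajectory and $\bar x$ its limit. Fix an interval $I=[\tau_1,\tau_1+\theta]$ with $\tau_1,\theta>0$. For small $\delta$, Theorem 3.1(b) gives $\int_I\|\nabla E_\delta(\xi_\delta)\|^2\le K$, so the integrand is at most $K/\theta$ at some time in $I$. If $\xi_\delta(I)\subset U$, then (15) and the monotonicity of the energy give

$$E_\delta(\xi_\delta(\tau_1+\theta))\le C\sqrt{K/\theta}\,\max_I\|\xi_\delta-\bar x\|. \tag{18}$$

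Take $\theta=1$, choose $\tau_1$ large, and then take $\delta$ small. By Theorem 3.1(b) and (18), the quantity $\|\xi_\delta-\bar x\|+\sigma$ is as small as we wish at time $\tau_1+1$. So $\xi_\delta$ is captured and remains as close to $\bar x$ as we wish. Together with (17), this proves (c).

If (b) failed, it would fail along a sequence $p\downarrow1$ with convergent initial states. We have just excluded this. □

We turn to the settling time. Given $\bar x\in\mathcal S$, put
$$\alpha=\{i\mid\bar x_i>0\},\qquad\beta=\{i\mid\bar x_i=F_i(\bar x)=0\},\qquad\gamma=\{i\mid F_i(\bar x)>0\}.$$
Let $V(x)$ be the largest of the numbers $|F_i(x)|$ for $i\in\alpha$, $|x_i|$ for $i\in\gamma$, and $x_i^-$, $F_i(x)^-$ for $i\in\beta$. The corresponding part of the energy is
$$Y_\delta(x)=E_\delta(x)-\sum_{i\in\beta}\eta_\delta(x_i,F_i(x)).$$

The function $V$ vanishes at the solutions near $\bar x$, so $V\le CD$ near $\bar x$. In a smaller neighborhood, it follows that $|F_i(x)|\le\sqrt D\,x_i$ for $i\in\alpha$ and $|x_i|\le\sqrt D\,F_i(x)$ for $i\in\gamma$. Lemma 2.2(b) and (d), together with $\Lambda_\delta\le1/\delta$, then give

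$$V(x)\,\Lambda_\delta\big(\sqrt{D(x)}\big)\le\sqrt{2Y_\delta(x)}\qquad\text{for }x\notin\mathcal S\text{ near }\bar x. \tag{19}$$

The dichotomy depends on whether $V$ controls $D$. Part (a) of the next lemma is a variant of Mangasarian's error bound for nondegenerate monotone problems [16].

**Lemma 4.1** *Assume (A1) or (A2).*

(a) *If the problem is nondegenerate and $\bar x$ is any solution, then $D\le CV$ near $\bar x$.*

(b) *If the problem is degenerate, let $\bar x$ be a solution with $|\beta|$ minimal. Then $z_\beta=F_\beta(z)=0$ for all $z\in\mathcal S$. Moreover, for some $Q_0>0$, there are feasible points arbitrarily near $\bar x$ with $4\langle x,F(x)\rangle<Q_0D(x)^2$.*

**Proof.** (a) Under (A2), we have $\beta=\emptyset$ and the claim is (6). Under (A1), by Hoffman's bound, it suffices to show that each $x$ near $\bar x$ with $V(x)=0$ is a solution. Such a point is feasible, and it is complementary on $\alpha\cup\gamma$.

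Let $\hat x$ be a strictly complementary solution. Since $\mathcal S$ is convex, $F_\alpha(\hat x)=0$ and $\hat x_\gamma=0$. Put $d=(1-s)\bar x+sx-\hat x$ with $s>0$ small. Then $d_i(Md)_i=0$ on $\alpha\cup\gamma$. For $i\in\beta$,
$$d_i(Md)_i=\begin{cases}(sx_i-\hat x_i)\,sF_i(x)&\text{if }\hat x_i>0,\\ sx_i\,(sF_i(x)-F_i(\hat x))&\text{if }F_i(\hat x)>0.\end{cases}$$
These products are nonpositive, so they vanish by column sufficiency. Hence $x_iF_i(x)=0$ on $\beta$ as well.

(b) The first assertion follows from the convexity of $\mathcal S$ and the minimality of $|\beta|$. Let $J=\nabla F(\bar x)^T$ and
$$\mathcal K=\{d\mid(Jd)_\alpha=0,\ d_\gamma=0,\ d_\beta\ge0,\ (Jd)_\beta\ge0\}.$$
We claim that some $d\in\mathcal K$ has $(d_\beta,(Jd)_\beta)\neq0$. If not, Stiemke's theorem of the alternative gives $u,v$ with
$$u+J^Tv=0,\qquad u_\alpha=0,\qquad v_\gamma=0,\qquad u_\beta,v_\beta>0 .$$
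As $\beta\ne\emptyset$, this contradicts the row sufficiency of $J$.

Put $x(s)=\bar x+sd+s^2w$. Under (A1), take $w=0$. Under (A2), $J$ is a $P$-matrix, so there is $w>0$ with $Jw>0$. Scale it so that $s^2Jw$ dominates the Taylor remainder of $F$ for small $s$. In both cases $x(s)$ is feasible for small $s>0$, and $\langle x(s),F(x(s))\rangle=O(s^2)$. The first assertion gives $D(x(s))\ge cs$. □

**Theorem 4.2** *Assume (A1) or (A2), and let the problem be nondegenerate. Fix $x_0\in\mathbb R^n$.*

(a) *The trajectory of the entropy network from $\pi(x_0)$ first reaches $\mathcal S$ at a finite time $T=T(x_0)$, and it is constant afterwards.*

(b) *There are $c,C>0$ with the following property. For every $\theta>0$ there are $p_0>1$ and $\varepsilon_0>0$ such that, for $1<p<p_0$ and $0<\varepsilon<\varepsilon_0$,*
$$t_p(\varepsilon)\le\frac{T+\theta}{(p-1)^2}+C\ln\frac1\varepsilon .$$
*If $T>0$, as is the case for every $x_0\in\mathcal F\setminus\mathcal S$, then also*
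$$t_p(\varepsilon)\ge\frac{T-\theta}{(p-1)^2}+c\ln\frac1\varepsilon .$$

**Proof.** Let $\bar x=\lim\xi(\tau)$, and shrink $U$ so that (19) and Lemma 4.1(a) hold on it. They give $D\Lambda_\delta(\sqrt D)\le C\sqrt{E_\delta}$. Combining this with (15), we obtain
$$\|\nabla E_\delta\|\ge c\sqrt{E_\delta}\,\Lambda_\delta(\sqrt D)\qquad\text{on }U\setminus\mathcal S .$$

Suppose that $\xi_\delta$ is captured at time $\tau_0$, and put $\ell=\ln(1/\sigma)\ge1$. We have $D\le\sigma$ by (17). As long as $\sigma>0$, it follows from (7) that
$$\dot\ell=\frac{\|\nabla E_\delta\|^2}{2E_\delta}\ge c\,\Lambda_\delta(\sqrt\sigma)^2\ge\frac c{\delta^2+\ell^{-2}} .$$
We integrate until $\sigma\le\varepsilon$ and use (17). For every $\varepsilon\in(0,1)$, this gives

$$\delta^2t_p(\varepsilon)\le\tau_0+\frac C{\ell(\tau_0)}+C\delta^2\ln\frac1\varepsilon . \tag{20}$$

(a) By the proof of Theorem 4.1, one capture time $\tau_0$ serves for all small $\delta$. Fix $\tau>\tau_0+C$. For each $\varepsilon$, inequality (20) gives $\|\xi_\delta(\tau)-x_p^*\|\le\varepsilon$ when $\delta$ is small. Hence $\xi(\tau)\in\mathcal S$. Once $G(\xi)=0$, the energy identity shows that $\xi$ is constant.

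(b) Apply (18) on $[T+\theta/3,\,T+2\theta/3]$, where $\xi\equiv\bar x$. It shows that $\xi_\delta$ is captured at $\tau_0=T+2\theta/3$ for small $\delta$, and that $\ell(\tau_0)\to\infty$. The upper bound now follows from (20).

For the lower bound we may assume $\theta<T$. Since $\xi(T-\theta)\notin\mathcal S$, there is $D_1\in(0,1)$ such that $D(x_p(t_1))\ge D_1$ at $t_1=(T-\theta)/\delta^2$ for small $\delta$. The functions $F$ and $\phi_p$ are Lipschitz continuous, uniformly in $p$, so $\|\nabla\Psi_p\|\le CD$ on $\mathbb R^n$. Therefore
$$D(x_p(t))\ge D_1e^{-C(t-t_1)}\qquad(t\ge t_1).$$
For $\varepsilon<D_1^2$, this gives $t_p(\varepsilon)\ge t_1+(2C)^{-1}\ln(1/\varepsilon)$. □

In the degenerate case we bound the quotient $2E_\delta/D^2$ along the trajectory, as in the logarithmic convexity method of Agmon and Nirenberg [1]. This requires a version of Euler's identity whose error is integrable, uniformly in $\delta$.

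**Lemma 4.2** *In the setting of Lemma 4.1(b), let $x\notin\mathcal S$ be near $\bar x$, and let $z$ be its projection onto $\mathcal S$. Put $g=\nabla E_\delta(x)$ and $D=D(x)$. Then*
$$|2E_\delta(x)-\langle g,x-z\rangle|\le C\,k_\delta(D)(\|g\|^2+D^2),\qquad k_\delta(D):=D+\frac{\omega_\delta(\sqrt D)}{\Lambda_\delta(\sqrt D)^2}.$$

**Proof.** Let $u,v$ be as in (16). For $x$ near $\bar x$, the solution $z$ has the same index sets as $\bar x$, and it is $\sqrt D$-adapted to $x$. We linearize $F$ in (16), using Lemma 2.1 under (A2), and obtain

$$|2E_\delta(x)-\langle g,x-z\rangle|\le4\omega_\delta(\sqrt D)Y_\delta(x)+C\|g\|D^2. \tag{21}$$

It remains to estimate $Y_\delta$. Under either assumption, $F(x)-F(z)=J(x-z)+O(D^2)$. So $x-z$ violates the constraints of the cone $\mathcal K$ by at most $V(x)+CD^2$. Let $d$ be the projection of $x-z$ onto $\mathcal K$, and put $x'=z+d$ and $y'=F(z)+Jd$. Hoffman's bound gives
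$$\|(x,F(x))-(x',y')\|\le C(V(x)+D^2)\le CD .$$

Consider the following function of $(a,b)\in\mathbb R^{2n}$:
$$\sum_{i\notin\beta}f_\delta(a_i,b_i)+\sum_{i\in\beta}\chi_\delta(a_i,b_i).$$
It equals $Y_\delta(x)$ at $(x,F(x))$ and vanishes at $(x',y')$. Since $(x_\beta,F_\beta(x))=O(D)$, Lemma 2.2(a) shows that its gradient at $(x,F(x))$ is $(u,v)+O(D)$. Lemma 2.2(c) therefore gives
$$Y_\delta(x)\le\langle u,x-x'\rangle+\langle v,F(x)-y'\rangle+CD(V+D^2)\le C(\|g\|+D)(V+D^2).$$
In the last step, the two inner products add up to $\langle g,x-x'\rangle$ under (A1), and Lemma 2.1 applies under (A2).

Bounding $V$ by (19) and using Young's inequality, we obtain
$$Y_\delta(x)\le C(\|g\|+D)^2\Lambda_\delta(\sqrt D)^{-2}+C(\|g\|+D)D^2 .$$
Insert this into (21). The lemma follows, since $\omega_\delta(\sqrt D)\le1$ for $D\le e^{-2}$ and $(\|g\|+D)D^2\le2D(\|g\|^2+D^2)$. □

The function $k_\delta$ is increasing, and $\frac d{ds}\Lambda_\delta(s)^{-2}=2s^{\delta-1}\Lambda_\delta(s)^{-3}$. The substitution $s=\sqrt D$ therefore gives, for $D_0\le e^{-2}$,

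$$k_\delta(D_0)+\int_0^{D_0}k_\delta(D)\frac{dD}D\le2D_0+\frac2{\Lambda_\delta(\sqrt{D_0})^2}. \tag{22}$$

By (7), the right side tends to zero as $(\delta,D_0)\to(0,0)$.

**Theorem 4.3** *Assume (A1) or (A2), and let the problem be degenerate. Then there are a nonempty relatively open subset $\mathcal O$ of $\mathcal F$, disjoint from $\mathcal S$, and a number $p_0>1$ such that*
$$D(x_p(t))\ge c\,D(x_0)\,e^{-C(p-1)^2t}\qquad(x_0\in\mathcal O,\ 1<p<p_0,\ t\ge0). \tag{23}$$
*For each $x_0\in\mathcal O$, the entropy network does not reach $\mathcal S$ in finite time, and*
$$\frac{c\ln(1/\varepsilon)}{(p-1)^2}\le t_p(\varepsilon)\le\frac{C\ln(1/\varepsilon)}{(p-1)^2}$$
*whenever $p-1$ and $\varepsilon$ are small enough.*

**Proof.** Take $\bar x$ and $Q_0$ from Lemma 4.1(b). For a small $r_0>0$, let
$$\mathcal O=\{x\in\mathcal F\mid\|x-\bar x\|<r_0,\ \ 4\langle x,F(x)\rangle<Q_0D(x)^2\}.$$
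For $x_0\in\mathcal O$, Lemma 2.2(b) gives $2E_\delta(x_0)<Q_0D(x_0)^2\le Q_0r_0^2$. So $\xi_\delta$ is captured at time 0 and stays in the region where Lemma 4.2 holds. By (17), $D(\xi_\delta(\tau))\le Cr_0e^{-c\tau}$. By (22), the supremum and the time integral of $k_\delta(D(\xi_\delta(\tau)))$ are then as small as we wish, provided that $r_0$ and $\delta$ are small.

Along $\xi_\delta$, as long as $D>0$, use the notation of Lemma 4.2 and put
$$Q=\frac{2E_\delta}{D^2},\qquad\nu=\frac{\langle g,\xi_\delta-z\rangle}{D^2},\qquad w=\frac{\|g\|^2}{D^2}-\nu^2\ge0 .$$
Since $\mathcal S$ is convex, $D^2$ is continuously differentiable with gradient $2(x-z)$. Hence
$$\dot D=-\nu D,\qquad\dot Q=-2w+2\nu(Q-\nu).$$
Lemma 4.2 states that $|Q-\nu|\le Ck_\delta(D)(w+\nu^2+1)$.

We have $Q(0)<Q_0$. Consider the times up to which $Q\le Q_1:=Q_0+1$. If $\nu\notin(0,Q)$, then $\dot Q\le0$. Otherwise,
$$\dot Q\le-2w+2CQ_1k_\delta(D)(w+Q_1^2+1)\le C'k_\delta(D),$$
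because $k_\delta(D)$ is small. Choose $r_0$ and $p_0$ so that $C'\int k_\delta(D)\,d\tau\le\frac12$. Then $Q$ never reaches $Q_1$.

Since $2\nu(Q-\nu)\le Q^2-\nu^2$, it follows that $\int_0^\tau\nu^2\le Q_0+Q_1^2\tau$. Using $\nu\le\frac12(1+\nu^2)$, we conclude that
$$D(\xi_\delta(\tau))\ge D(x_0)\exp\big(-\tfrac12Q_0-\tfrac12(1+Q_1^2)\tau\big).$$
In particular $D$ never vanishes, and (23) holds. By Theorem 3.1, the same bound holds for the entropy network. The lower bound for $t_p(\varepsilon)$ follows from (23), and the upper bound is Theorem 4.1(c). □

**Corollary 4.1** *Under (A1) or (A2), the entropy network reaches a solution in finite time from every feasible state if and only if the problem is nondegenerate. In particular, it does so for the optimality system of every linear program $\min\{c^Tx\mid Ax\ge b,\ x\ge0\}$ that has an optimal solution.*

**Proof.** The equivalence combines Theorems 4.2 and 4.3. The optimality system is a feasible linear complementarity problem with a skew-symmetric matrix. It has a strictly complementary solution by the Goldman-Tucker theorem [11]. □

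**Remark 4.1**

(a) In the setting of Theorem 4.2, we have $(p-1)^2t_p(\varepsilon)\to T$ whenever $p\downarrow1$, $\varepsilon\downarrow0$ and $(p-1)^2\ln(1/\varepsilon)\to0$. For $T>0$, the accuracies $\varepsilon=p-1$ and $\varepsilon=e^{-1/(p-1)}$ are thus attained at asymptotically the same time.

(b) In the same setting, suppose that $T>0$ and that $\|x_p(t)-x_p^*\|\le c_pe^{-\lambda t}$ for all $t$, with $\lambda>0$ independent of $p$. Evaluating at $t=(T-\theta)/\delta^2$ shows that $\liminf(p-1)^2\ln c_p\ge\lambda T$. The prefactor must therefore grow faster than any power of $1/(p-1)$.

(c) Theorem 4.1(b) gives a precise sense in which a small $p$ favors global convergence. The number $p_B$ depends on the problem and on $B$. We do not claim that a single $p$ serves for all initial states under (A1).

## 5 Examples

The first two examples show the two sides of the dichotomy. The third shows that sufficiency in (A1) cannot be replaced by the $P_0$-property.

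**Example 5.1** Let $n=1$ and $F(x)=x$, which is a degenerate problem. For $x_0>0$,
$$x_p(t)=x_0e^{-(2-2^{1/p})^2t},\qquad \xi(\tau)=x_0e^{-(2\ln2)^2\tau}.$$
The exponential rate of (3) itself is of order $(p-1)^2$.

**Example 5.2** Let $n=1$ and $F(x)\equiv1$, which is a nondegenerate problem. For each fixed $p$, we have $\Psi_p'(x)/x\to1$ as $x\to0$. So the asymptotic exponential rate of (3) equals 1 for every $p$. The slowness for small $p$ is a delay, with
$$T(x_0)=\int_0^{x_0}\frac{ds}{H(s,1)\ln(1+1/s)}\qquad(x_0>0).$$
The integral is finite because its integrand behaves like $1/(s\ln^2s)$ at the origin.

**Example 5.3** Let $F(x)=(x_2-x_3-1,\ x_2-2x_3,\ 0)^T$. Its matrix is triangular with a nonnegative diagonal, so it is a $P_0$-matrix. By [5, Proposition 4.1], every equilibrium point of (3) is a solution. The point $(1,2,1)^T$ is a strictly complementary solution.

The point $x_0=(1,1,0)^T$ has $F(x_0)=(0,1,0)^T$, so it is feasible but not a solution. Moreover,
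$$\nabla G(x_0)=2(\ln2)^2(0,2,-2)^T=4(\ln2)^2\,\nabla F_1(x_0)\in-\mathcal N(x_0).$$
Thus $x_0$ is an equilibrium point of (5). By Theorem 3.1, $x_p(\tau/(p-1)^2)\to x_0$ for every $\tau>0$. The network makes no progress on the time scale $(p-1)^{-2}$.

## 6 Conclusions

We have identified the limit of the generalized FB neural network as $p\downarrow1$, for feasible sufficient linear problems and for Lipschitz uniform $P$-functions with locally Lipschitz Jacobians. After a fast approach to the feasible set, the network follows a projected entropy flow on the time scale $(p-1)^{-2}$. If a strictly complementary solution exists, that flow terminates, and the costs $(p-1)^{-2}$ and $\ln(1/\varepsilon)$ add. If none exists, they multiply on a relatively open set of feasible initial states. Our constants are not explicit. It remains open to bound the arrival time $T(x_0)$ in terms of the data of a linear program, and to treat general nonlinear monotone mappings.

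## References

[1] S. Agmon and L. Nirenberg, Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space, *Comm. Pure Appl. Math.* 20 (1967), 207–229.

[2] J. H. Alcantara and J.-S. Chen, Neural networks based on three classes of NCP-functions for solving nonlinear complementarity problems, *Neurocomputing* 359 (2019), 102–113.

[3] J. H. Alcantara and J.-S. Chen, A novel generalization of the natural residual function and a neural network approach for the NCP, *Neurocomputing* 413 (2020), 368–382.

[4] H. Attouch, *Variational Convergence for Functions and Operators*, Pitman, 1984.

[5] J.-S. Chen, C.-H. Ko and S. Pan, A neural network based on the generalized Fischer-Burmeister function for nonlinear complementarity problems, *Inform. Sci.* 180 (2010), 697–711.

[6] R. W. Cottle, J.-S. Pang and V. Venkateswaran, Sufficient matrices and the linear complementarity problem, *Linear Algebra Appl.* 114/115 (1989), 231–249.

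[7] D. D'Acunto and K. Kurdyka, Bounding the length of gradient trajectories, *Ann. Polon. Math.* 127 (2021).

[8] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[9] P. Dupuis and A. Nagurney, Dynamical systems and variational inequalities, *Ann. Oper. Res.* 44 (1993).

[10] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[11] A. J. Goldman and A. W. Tucker, Theory of linear programming, in *Linear Inequalities and Related Systems*, Princeton University Press, 1956, 53–97.

[12] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49 (1952), 263–265.

[13] K. Kurdyka, On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier* 48 (1998), 769–783.

[14] L.-Z. Liao and H.-D. Qi, A neural network for the linear complementarity problem, *Math. Comput. Modelling* 29(3) (1999), 9–18.

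[15] L.-Z. Liao, H. Qi and L. Qi, Solving nonlinear complementarity problems with neural networks: a reformulation method approach, *J. Comput. Appl. Math.* 131 (2001), 343–359.

[16] O. L. Mangasarian, Error bounds for nondegenerate monotone linear complementarity problems, *Math. Program.* 48 (1990), 437–445.

[17] R. D. C. Monteiro and S. J. Wright, Local convergence of interior-point algorithms for degenerate monotone LCP, *Comput. Optim. Appl.* 3 (1994), 131–155.

[18] W. Retnaraj, S. Betteti, A. Davydov, F. Bullo and J. Cortés, Timescale limits of linear-threshold networks, arXiv:2604.16710, 2026.

[19] S. M. Robinson, Some continuity properties of polyhedral multifunctions, *Math. Programming Stud.* 14 (1981), 206–214.

[20] Y. Wei, S. Lin, C. Chen, D. Yu and D. Han, A fixed-time stable dynamical model for solving EVLCPs, arXiv:2507.20652, 2025.

[21] A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. Amer. Math. Soc.* 9 (1996), 1051–1094.

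[22] L. Wu, A. Adegbege, Y. Song and R. D. Braatz, Arbitrarily small execution-time certificate: what was missed in analog optimization, arXiv:2505.10366, 2025.

[23] A. Zenati and K. Youcef-Toumi, KKT residual sliding manifolds: a projection-free structured finite-time solver for nonlinear constrained optimisation, arXiv:2610.15545, 2026.
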